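# Private Stationary Points at the Convex Rate for Deep Networks and Nonconvex Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when stationary points of a nonconvex loss can be found under $(\varepsilon,\delta)$-differential privacy (DP) as accurately as those of a convex loss. With $n$ samples in dimension $d$, the optimal convex rate is $\tilde\Theta\big(\frac{\sqrt d}{n\varepsilon}\big)$. The best known nonconvex rates are $\big[\frac{\sqrt d}{n\varepsilon}\big]^{2/3}$ and, when a minimizer has bounded norm, $\frac{d^{2/3}}{n\varepsilon}$.

We reach the convex rate for two families of losses that may have exponentially many spurious local minima. First, with a bounded minimizer we obtain the rate $\tilde O\big(\frac{\sqrt d+\kappa}{n\varepsilon}\big)$, where $\kappa\le d$ is the squared Gaussian mean of any norm in which the loss is smooth. For smooth neural networks of constant depth with layers of comparable width, trained in a bounded ball, this is $\tilde O\big(\frac{\sqrt d}{n\varepsilon}\big)$. Second, with no bound on the minimizer we obtain $\tilde O\big(\frac{\omega\sqrt d}{n\varepsilon}\big)$, where $\omega\le\sqrt d$ is the Gaussian width of the gradients of a single example. This settles the problem for nonconvex generalized linear models: the optimal rate of population stationarity is $\tilde\Theta\big(\frac1{\sqrt n}+\min\big\{\frac{\sqrt{\mathsf{rank}}}{n\varepsilon},\frac1{\sqrt{n\varepsilon}}\big\}\big)$, as in the convex case.

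Our algorithms are not computationally efficient, and the worst case over all smooth losses remains open.

## 1 Introduction

Models trained on personal records are increasingly required to satisfy differential privacy [DR14]. The cost of this requirement is well understood for convex losses, but most models in use are nonconvex. For these, the standard goal is a point with a small gradient.

Arora, Bassily, González, Guzmán, Menart and Ullah [ABG+23] showed that gradient norm $\tilde O([\sqrt d/n\varepsilon]^{2/3})$ is privately achievable for all smooth Lipschitz losses. They also showed that the optimal privacy cost for convex losses is $\tilde\Theta(\sqrt d/n\varepsilon)$. Lowy, Ullman and Wright [LUW24] improved the nonconvex rate to $\tilde O(d^{2/3}/n\varepsilon)$ when a minimizer has bounded norm. They reached the convex rate under the quasar-convexity and Kurdyka–Łojasiewicz conditions, both of which exclude spurious local minima. This leaves open whether nonconvexity raises the cost of privacy for the models that motivate the problem.

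### 1.1 Contributions

We show that it does not, up to logarithmic factors, for two central model classes. Table 1 summarizes the results. Our assumptions restrict how a single example depends on the parameters, and place no condition on the local minima of the risk.

Our first result concerns losses that are smooth in a norm weaker than the Euclidean norm. We measure this by a *curvature width* $\kappa$, and obtain the optimal rate whenever $\kappa=O(\sqrt d)$ and a minimizer has bounded norm. Neural networks are smooth in the spectral norms of their weight matrices. With layers of comparable width, this puts them at exactly that threshold.

Our second result holds in the unconstrained setting of [ABG+23], where only the initial suboptimality is bounded. The rate is linear in $1/n\varepsilon$, is governed by a *gradient width* $\omega$, and depends only logarithmically on smoothness and suboptimality. It extends to the population risk, and gives matching upper and lower bounds for generalized linear models (GLMs).

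| Setting | Convergence | Our rate | Previous best-known rate |
|---|---|---|---|
| Curvature width $\kappa$, bounded minimizer | Empirical | $\frac{\sqrt d+\kappa}{n\varepsilon}$ (Thm. 1) | $\frac{d^{2/3}}{n\varepsilon}\wedge\big[\frac{\sqrt d}{n\varepsilon}\big]^{2/3}$ [LUW24] |
| Deep networks, bounded ball | Empirical | $\frac{\sqrt d}{n\varepsilon}$ (Cor. 1) | as above |
| Gradient width $\omega$ | Empirical | $\frac{\omega\sqrt d}{n\varepsilon}$ (Thm. 2) | $\big[\frac{\sqrt d}{n\varepsilon}\big]^{2/3}$ [ABG+23] |
| | Population | $\frac\omega{\sqrt n}+\frac{\omega\sqrt d}{n\varepsilon}$ (Thm. 4) | $\frac1{n^{1/3}}+\big[\frac{\sqrt d}{n\varepsilon}\big]^{1/2}$ [ABG+23] |
| Nonconvex GLM | Population | $\frac1{\sqrt n}+\frac{\sqrt{\mathsf{rank}}}{n\varepsilon}\wedge\frac1{\sqrt{n\varepsilon}}$ (Thm. 5, tight) | $\frac1{\sqrt n}+\frac{\mathsf{rank}^{2/3}}{n\varepsilon}\wedge\frac1{(n\varepsilon)^{3/7}}$ [LUW24] |

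*Table 1: Logarithmic factors and other function-class parameters are suppressed, and $\wedge$ denotes a minimum. Except in the last row, the previous rates are those for general smooth losses.*

### 1.2 Our Techniques

Gradient methods pay for privacy along the whole optimization path. We instead solve logarithmically many *global* minimization problems over shrinking balls. This reduction combines Ekeland's variational principle [Eke74] with recursive regularization [All18, FSS+19], which [ABG+23] used in the convex case. The exponential mechanism [MT07] solves each subproblem with error of order $d/n\varepsilon$. We give two solvers that do better.

The first is a chaining procedure. It locates a near-minimizer in successively smaller cells and releases a noisy gradient at each cell's center. The remaining dependence on the data is a Taylor remainder, whose size is quadratic in the cell's radius. The entropy of the next choice is inversely quadratic in that radius, so every scale costs the same.

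The second solver handles examples that each have their own private geometry, so that no suitable cells are known in advance. It samples a sequence of regularization centers at decreasing temperatures, weighting each center by the free energy of all later choices. Under this law, the offset from each center to the final minimizer is subgaussian, however nonconvex the objective is. The loss of any single example is therefore nearly determined before the temperature is low enough for that example to matter.

### 1.3 Related Work

The exponent $2/3$ was also obtained by Tran and Cutkosky [TC22]. The use of private global minimization to find stationary points is due to [LUW24], who employ it as a warm start. For general nonconvex Lipschitz losses, private global minimization has error $\tilde\Theta(d/n\varepsilon)$ [GTU22].

When the Hessian is dominated by a fixed matrix of small trace, [ZLT+24] give a dimension-independent empirical rate of $(n\varepsilon)^{-1/2}$. This covers the rank-free empirical bound for GLMs. Random projections for private GLMs appear in [ABG+22, ABG+23]. We use the same projection with a different analysis.

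The Gaussian width of the constraint set governs private convex optimization [TTZ14], and chaining has been used for private query release [BBNS19]. Smoothness of networks in spectral norms is studied in [LLH+24].

Our second solver resembles objective perturbation [CMS11] and the regularized exponential mechanism [GLL22], whose analyses require convexity. Its nested free energies have the form of the Parisi recursion for spin glasses [Pan13] and of multiscale Gibbs measures [AA20].

## 2 Preliminaries

Let $\mathcal W\subseteq\mathbb R^d$ be closed and convex with $0\in\mathcal W$. For each record $x$, the loss $f(\cdot;x)$ has gradient norm at most $L_0$ and is $L_1$-smooth on $\mathcal W$. The empirical and population risks are $F(w;S)=\frac1n\sum_if(w;x_i)$ and $F(w;\mathcal D)=\mathbb E_{x\sim\mathcal D}f(w;x)$. For the risk $F$ under discussion, $F_0$ is a known upper bound on $F(0)-\inf F$.

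We write $\mathbb B(v,R)$ for a Euclidean ball, $Z$ for a standard Gaussian vector, and $C,C_0$ for universal constants. Throughout, $\varepsilon\in(0,1]$, $\delta,\zeta\in(0,\frac12)$ and $n\varepsilon\ge1$. The notation $\tilde O$ hides polylogarithmic factors in $n$, $1/\delta$, $1/\zeta$, and either $L_1F_0/L_0^2$ or $L_1D/L_0$, where $D$ bounds the norm of a minimizer.

**Stationary points.** Let $w^+=\Pi_{\mathcal W}(w-\nabla F(w)/L_1)$. The point $w$ is *$\alpha$-stationary* if $L_1\|w-w^+\|\le\alpha$. For $\mathcal W=\mathbb R^d$ this means $\|\nabla F(w)\|\le\alpha$.

**Differential privacy.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(S)\in E)\le e^\varepsilon\mathbb P(\mathcal A(S')\in E)+\delta$ for every event $E$ and all $S,S'$ that differ in one record.

**Definition 1 (Curvature width).** The loss has curvature width $\kappa$ if there is a seminorm $\|\cdot\|_\star$ with $(\mathbb E\|Z\|_\star)^2\le\kappa$ such that, for all $x$ and all $w,w'\in\mathcal W$,
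$$|f(w';x)-f(w;x)-\langle\nabla f(w;x),w'-w\rangle|\le\tfrac12\|w'-w\|_\star^2 .$$

**Definition 2 (Gradient width).** Let $\|v\|_x=\sup_w|\langle\nabla f(w;x),v\rangle|$. The loss has gradient width $\omega\ge L_0$ if $\mathbb E\|Z\|_x\le\omega$ for all $x$.

One can always take $\kappa=L_1d$ and $\omega=L_0\sqrt d$. A GLM has $\omega=L_0$. A loss with $s$-sparse gradients has $\omega\le L_0\sqrt{2s\log 2d}$, even if the support varies with $w$.

We use three published facts.

**Fact 1 (Dual Sudakov inequality [LT91, Section 3.3]).** For any seminorm, every subset of a Euclidean ball of radius $R$ contains a $\gamma$-net in that seminorm of log-cardinality at most $C(R\,\mathbb E\|Z\|_\star/\gamma)^2$.

**Fact 2 (Talagrand's comparison inequality [Ver18, Theorems 8.5.5 and 8.6.1]).** Suppose $\mathbb P(|\langle u,X\rangle|\ge t)\le2e^{-t^2/2}$ for all unit vectors $u$ and all $t>0$. If a seminorm satisfies $\mathbb E\|Z\|_\bullet\le\tau$, then $\mathbb P(\|X\|_\bullet>C\tau(1+t))\le2e^{-t^2}$ for all $t>0$. In particular, $\mathbb Ee^{\|X\|_\bullet/\tau}\le C_0$.

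**Fact 3 (Wills functional [Vit96]).** If $\nu$ is the density of $\mathcal N(0,s^2\mathbb I_d)$, then $\int\max_{w\in\mathbb B(v,R)}\nu(y-w)\,dy\le e^{R\sqrt d/s}$.

## 3 Stationary Points of Empirical Risk

### 3.1 A Reduction to Minimization over Balls

> **Algorithm 1: Shrinking Balls**
>
> **Input:** slope $a\ge L_0/n$, radius $\rho$, a solver.
> 1. Set $w_0=0$ and $T=\lceil\log_2(2+nL_1\rho/L_0)\rceil$.
> 2. For $t=1,\dots,T$, set $\rho_t=2^{1-t}\rho$ and $r_t(w)=a\sum_{s<t}\|w-w_s\|$. Let $w_t$ be the solver's output for minimizing $F+r_t$ over $\mathcal W\cap\mathbb B(w_{t-1},\rho_t)$.
> 3. Return $w_T$.

**Lemma 1.** *Let $F$ be $L_1$-smooth. Suppose that $\rho\ge F_0/a$, or that $F$ has a minimizer over $\mathcal W$ of norm at most $\rho$. If each $w_t$ solves its subproblem to additive error $a\rho_t/2$, then $w_T$ is $4aT$-stationary.*

It therefore suffices to minimize $G=F(\cdot;S)+r$ over $K=\mathcal W\cap\mathbb B(v_0,R)$, where $v_0\in\mathcal W$, $R$ and the continuous function $r$ are public. The proofs for Sections 3.1–3.3 are in Appendix B.

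### 3.2 Optimal Rate for Small Curvature Width

Let $J=\lceil\log_2 2n\rceil$ and $\gamma_j=2^{1-j}\sqrt\kappa R$. By Fact 1, $K$ contains a $\gamma_j$-net $N_j$ in $\|\cdot\|_\star$ with $\log|N_j|\le C4^j$.

> **Algorithm 2: Private Chaining**
>
> Set $K_0=K$, $\varepsilon_0=\varepsilon/(2J+1)$ and $\delta_0=\delta/(J+1)$. For $j=0,\dots,J$:
> 1. Release $g_j=\nabla F(v_j;S)+\xi_j$ by the $(\varepsilon_0,\delta_0)$-DP Gaussian mechanism.
> 2. If $j=J$, return a minimizer of $\langle g_J,w\rangle+r(w)$ over $K_J$.
> 3. Let $E_j(w)=F(w;S)-F(v_j;S)-\langle\nabla F(v_j;S),w-v_j\rangle$.
> 4. For $v\in N_{j+1}$, let $K_j(v)=\{w\in K_j:\|w-v\|_\star\le\gamma_{j+1}\}$. If this set is nonempty, let $c(v)=\min_{w\in K_j(v)}\{\langle g_j,w\rangle+E_j(w)+r(w)\}$.
> 5. Draw $v_{j+1}$ from these $v$ with probability proportional to $\exp(-n\varepsilon_0c(v)/2\gamma_j^2)$. Set $K_{j+1}=K_j(v_{j+1})$.

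**Lemma 2.** *Algorithm 2 is $(\varepsilon,\delta)$-DP. With probability $1-\zeta$, it minimizes $G$ over $K$ to additive error*
$$\tilde O\Big(\frac{L_0R\sqrt d+\kappa R^2}{n\varepsilon}\Big).$$

**Theorem 1.** *Let the loss have curvature width $\kappa$, and let $D>0$. There is an $(\varepsilon,\delta)$-DP algorithm with the following guarantee. If $F(\cdot;S)$ has a minimizer over $\mathcal W$ of norm at most $D$, then with probability $1-\zeta$ the output is $\alpha$-stationary for*
$$\alpha=\tilde O\Big(\frac{L_0\sqrt d+\kappa D}{n\varepsilon}\Big).$$

When $\kappa D\le L_0\sqrt d$, this is the convex rate, including its dependence on $L_0$.

For larger $\kappa$ and $\mathcal W=\mathbb R^d$, Lemma 2 can instead serve as the warm start in the framework of [LUW24]. For constant $L_0,L_1,D$, this gives the rate $\tilde O((\sqrt d+(\kappa d)^{1/3})/n\varepsilon)$. Their bound is the worst case $\kappa=d$.

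### 3.3 Unbounded Minimizers and Gradient Width

Now let $\mathcal W=\mathbb R^d$, and let $r$ be $L_0$-Lipschitz. The seminorms $\|\cdot\|_x$ depend on the private records, so we cannot use them to build nets. With $J$ as before, set
$$\sigma=\frac{8J\omega\log(2JC_0/\delta)}{\varepsilon},\qquad\beta_j=\frac{2^{j-1}\varepsilon}{8L_0R},\qquad s_j=\frac1{\sigma\beta_j}.$$
Let $\nu_j$ be the density of $\mathcal N(0,s_j^2\mathbb I_d)$.

> **Algorithm 3: Nested Exponential Mechanism**
> 1. For $y=(y_1,\dots,y_J)\in(\mathbb R^d)^J$, define
> $$V_J(y)=\min_{w\in K}\Big\{nG(w)-\sum_{j=1}^J\beta_j^{-1}\log\nu_j(y_j-w)\Big\}.$$
> 2. For $j=J,\dots,1$, define $V_{j-1}(y_{<j})=-\beta_j^{-1}\log\int e^{-\beta_jV_j(y_{\le j})}dy_j$.
> 3. For $j=1,\dots,J$, draw $y_j$ from the conditional density $p_j=e^{-\beta_j(V_j-V_{j-1})}$.
> 4. Return $\Pi_K(y_J)$.

The objective in the first step is $nG$ plus quadratic regularizers that are centered at the $y_j$ and double in strength.

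**Lemma 3.** *Algorithm 3 is $(\varepsilon,\delta)$-DP. With probability $1-\zeta$, it minimizes $G$ over $K$ to additive error $\tilde O(\omega R\sqrt d/n\varepsilon)$.*

**Theorem 2.** *Let $\mathcal W=\mathbb R^d$ and let the loss have gradient width $\omega$. There is an $(\varepsilon,\delta)$-DP algorithm whose output $\bar w$ satisfies, with probability $1-\zeta$,*
$$\|\nabla F(\bar w;S)\|=\tilde O\Big(\frac{\omega\sqrt d}{n\varepsilon}\Big).$$

### 3.4 Lower Bound

The next theorem shows that Theorem 1 is optimal when $\kappa D\le L_0\sqrt d$, and that the curvature term in Lemma 2 is necessary. Part 1 follows from [BST14], and part 2 is a smooth version of a construction in [GTU22]. Both are proved in Appendix A.

**Theorem 3.** *Let $\mathcal W=\mathbb B(0,D)$, and consider any $(\varepsilon,\delta)$-DP algorithm.*

1. *Suppose $L_1\ge L_0/D$ and $\delta=o(1/n)$. There is a dataset of linear losses (so $\kappa=0$) on which, with constant probability, the output is $\alpha$-stationary only for $\alpha=\Omega(L_0\min\{1,\sqrt d/n\varepsilon\})$.*
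2. *Suppose $\delta\le\varepsilon/10$, and let $k\le\min\{d,n\varepsilon\}$ be a positive integer. There is an $L_1$-smooth, $L_1D$-Lipschitz loss with $\kappa=L_1k$, and a dataset, on which the expected excess empirical risk is $\Omega(\kappa D^2/n\varepsilon)$.*

**Challenges for further rate improvements.** Taking $k=d$ in part 2 shows that private global minimization cannot reach the convex rate for every smooth loss. Our reduction therefore cannot close the general gap. Part 2 does not give a lower bound for stationarity, since an algorithm may return a point far from optimal. We leave open whether some smooth losses make private stationarity polynomially harder than in the convex case.

## 4 Stationary Points of Population Risk

Algorithm 1 uses only function values, so its population version needs no uniform convergence of gradients. We give each round a fresh batch and use uniform convergence of values on that round's ball. The proof is in Appendix C.

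**Theorem 4.** *Let $\mathcal W=\mathbb R^d$ and let the loss have gradient width $\omega$. There is an $(\varepsilon,\delta)$-DP algorithm that, given $n$ i.i.d. samples from $\mathcal D$, outputs $\bar w$ such that, with probability $1-\zeta$,*
$$\|\nabla F(\bar w;\mathcal D)\|=\tilde O\Big(\frac\omega{\sqrt n}+\frac{\omega\sqrt d}{n\varepsilon}\Big).$$

## 5 Neural Networks

Consider a network with $h$ weight matrices, all of whose dimensions are at most $q$. On input $x$ with $\|x\|\le1$, it computes $z_0=x$ and $z_l=\vartheta(W_lz_{l-1})$. The activation $\vartheta$ is $C^2$, acts coordinatewise, and satisfies $\vartheta(0)=0$ and $|\vartheta'|,|\vartheta''|\le1$. The loss is $\ell(z_h;y)$, where $\ell(\cdot;y)$ is $C^2$, $1$-Lipschitz and $1$-smooth.

The $d$ weights range over the Frobenius ball of radius $D$ around a public initialization $W^0$, which we treat as the origin. Let $B=\max\{1,\,D+\max_l\|W_l^0\|_{\rm op}\}$.

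**Corollary 1.** *There is an $(\varepsilon,\delta)$-DP algorithm that, with probability $1-\zeta$, finds an $\alpha$-stationary point of the network's empirical risk over this ball, for*
$$\alpha=\tilde O\Big(\frac{B^h\sqrt{hd}+h^3B^{2h}Dq}{n\varepsilon}\Big).$$
*If $h,B,D=O(1)$ and some weight matrix has both dimensions $\Omega(q)$, then $\alpha=\tilde O(\sqrt d/n\varepsilon)$.*

In the same regime, Lemma 2 gives a point whose empirical risk is within $\tilde O(\sqrt d/n\varepsilon)$ of the global minimum over the ball. The bound on $D$ matters, as the rate deteriorates when training moves far from the initialization. The proof is in Appendix D.

## 6 Generalized Linear Models

Let $\mathcal W=\mathbb R^d$ and $f(w;(x,y))=\phi_y(\langle w,x\rangle)$, where $\|x\|\le1$ and each $\phi_y$ is $L_0$-Lipschitz and $L_1$-smooth. Let $\mathsf{rank}\le d$ be a known bound on the dimension of the span of the features. In the population case, this is the span of their support. Define
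$$\alpha_{\rm priv}=L_0\min\Big\{\frac{\sqrt{\mathsf{rank}}}{n\varepsilon},\frac1{\sqrt{n\varepsilon}}\Big\}.$$

**Theorem 5.** *There are $(\varepsilon,\delta)$-DP algorithms that achieve, respectively, with probability $1-\zeta$,*
$$\|\nabla F(\bar w;S)\|=\tilde O(\alpha_{\rm priv})\qquad\text{and}\qquad\|\nabla F(\bar w;\mathcal D)\|=\tilde O\Big(\frac{L_0}{\sqrt n}+\alpha_{\rm priv}\Big).$$
*For $\delta\le\varepsilon/10$ and $F_0\ge L_0^2/L_1$, both rates are optimal in expectation up to logarithmic factors, even for convex $\phi_y$.*

Taking $\zeta=1/(3n)$ turns the upper bounds into bounds in expectation. No bound on the norm of a minimizer is needed. The upper bounds are proved in Appendix E and the lower bounds in Appendix A.

## A Lower Bounds

Changing one record changes the output law of an $(\varepsilon,\delta)$-DP algorithm by at most $\frac{e^\varepsilon-1+2\delta}{e^\varepsilon+1}\le\frac\varepsilon2+\delta$ in total variation. Let $g=\lfloor1/\varepsilon\rfloor$. If $\delta\le\varepsilon/10$, the triangle inequality gives:

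$(\ast)$ If two random datasets can be coupled to differ in $g$ records in expectation, their output laws are within total variation distance $0.6$.

**Proof of Theorem 3, part 1.** Let $F$ be linear with minimizer $w^*$, and let $w$ be $\alpha$-stationary. The optimality condition for the projection gives
$$F(w^+)-F(w^*)\le L_1\langle w-w^+,w^+-w^*\rangle\le2D\alpha .$$
Also $F(w)-F(w^+)\le L_0\alpha/L_1\le D\alpha$. So the excess risk of $w$ is at most $3D\alpha$. By [BST14, Section 5], some dataset of linear losses forces excess risk $\Omega(L_0D\min\{1,\sqrt d/n\varepsilon\})$ with constant probability. ∎

**Proof of Theorem 3, part 2.** Let $P$ project onto the first $k$ coordinates. By a volume bound, the $k$-dimensional ball of radius $D$ contains points $c_1,\dots,c_{2^k}$ at pairwise distance at least $D/2$. For $\xi\in\{\pm1\}^{2^k}\cup\{0\}$, define
$$f(w;\xi)=-\sum_i\xi_i\,b(Pw-c_i),\qquad b(v)=\frac{L_1D^2}{128}\Big(1-\frac{16\|v\|^2}{D^2}\Big)_+^2 .$$
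The supports of the bumps have disjoint interiors. Hence $f$ is $L_1$-smooth and $L_1D$-Lipschitz, and $|f|\le b(0)$. The seminorm $\sqrt{L_1}\|Pv\|$ gives $\kappa=L_1k$.

Draw $k$ independent uniform sign vectors, include each $g$ times, and pad with zeros. With probability $1-(1-2^{-k})^{2^k}\ge1-1/e$, all $k$ vectors have a common $+1$ coordinate. In that case $\min F=-kg\,b(0)/n$. In every case $\min F\le0$.

Since $f$ is odd in $\xi$, applying $(\ast)$ to the negation of one sign vector gives $\mathbb Ef(\bar w;\xi)\ge-0.6\,b(0)$ for each of them. The expected excess risk is therefore at least $(0.4-1/e)\,kg\,b(0)/n=\Omega(\kappa D^2/n\varepsilon)$. ∎

**Proof of the lower bounds in Theorem 5.** Let $H$ be the Huber function, with $H(0)=0$ and $H'(z)$ equal to $L_1z$ clipped to $[-L_0,L_0]$. For $y=\pm1$, put $\phi_y(z)=H(z-yL_0/L_1)$. Then $|\phi'_{1}(z)|+|\phi'_{-1}(z)|\ge L_0$ for every $z$.

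Let $k=\min\{\mathsf{rank},\lfloor n/g\rfloor\}$, and draw $v\in\{\pm1\}^k$ uniformly. Put mass $g/n$ on each record $(e_t,v_t)$, and the remaining mass on $(0,1)$. We use this either as the empirical distribution or as the population. Its initial suboptimality is at most $L_0^2/2L_1$.

In both cases, flipping $v_t$ changes $g$ records in expectation. By $(\ast)$, $\mathbb E|\phi'_{v_t}(\bar w_t)|\ge0.4\,L_0/2$. Hence
$$\mathbb E\|\nabla F(\bar w)\|\ge\frac1{\sqrt k}\sum_{t\le k}\frac gn\,\mathbb E|\phi'_{v_t}(\bar w_t)|\ge\frac{L_0g\sqrt k}{5n}=\Omega(\alpha_{\rm priv}).$$
The population term $\Omega(L_0/\sqrt n)$ is the non-private lower bound of [ABG+23, Appendix A]. Its instance is convex and one-dimensional, and is therefore a GLM. ∎

## B Missing Results for Empirical Stationary Points

### B.1 The Reduction

**Proof of Lemma 1.** Let $G_t=F+r_t$. We show by induction that $G_t$ attains its infimum over $\mathcal W$ in $\mathbb B(w_{t-1},\rho_t)$.

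For $t=1$, let $\|w\|>\rho$. If $\rho\ge F_0/a$, then $G_1(w)>G_1(0)$. If $F$ has a minimizer $w^*$ with $\|w^*\|\le\rho$, then $G_1(w)>G_1(w^*)$.

If the claim holds for $t$, then $G_t(w_t)\le\min_{\mathcal W}G_t+a\rho_{t+1}$. So whenever $\|w-w_t\|>\rho_{t+1}$,
$$G_{t+1}(w)>\min_{\mathcal W}G_t+a\rho_{t+1}\ge G_t(w_t)=G_{t+1}(w_t).$$
This proves the claim for $t+1$.

Since $r_T$ is $aT$-Lipschitz, the claim for $t=T$ gives
$$F(w)\ge F(w_T)-aT\|w-w_T\|-a\rho2^{-T}\qquad\text{for all }w\in\mathcal W .$$
Let $\alpha=L_1\|w_T-w_T^+\|$. Smoothness gives $F(w_T^+)\le F(w_T)-\alpha^2/2L_1$. Taking $w=w_T^+$ and using $2^T\ge L_1\rho/a$, we get $\alpha^2\le2aT\alpha+2a^2$. Thus $\alpha\le4aT$. ∎

### B.2 Private Chaining

**Proof of Lemma 2.** Every seminorm satisfies $\|v\|_\star\le\sqrt{\pi/2}\,\|v\|\,\mathbb E\|Z\|_\star$. So $\|w-v_0\|_\star\le\gamma_0$ on $K_0$, and by construction $\|w-v_j\|_\star\le\gamma_j$ on $K_j$. On $K_j$, the Taylor remainder of each record therefore lies in $[-\gamma_j^2/2,\gamma_j^2/2]$.

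*Privacy.* Given the earlier outputs and $g_j$, the set of candidates is fixed and $c(v)$ has sensitivity at most $\gamma_j^2/n$. So step 5 is an $\varepsilon_0$-DP exponential mechanism. Basic composition over the $2J+1$ releases gives $(\varepsilon,\delta)$-DP.

*Accuracy.* The sets $K_j(v)$ cover $K_j$. With probability $1-\zeta/2$, the exponential mechanism guarantees for all $j<J$ that
$$c(v_{j+1})-\min_vc(v)\le\frac{2\gamma_j^2}{n\varepsilon_0}\Big(C4^{j+1}+\log\frac{2J}\zeta\Big)=\tilde O\Big(\frac{\kappa R^2}{n\varepsilon}\Big).$$
With probability $1-\zeta/2$, we also have $\|\xi_j\|=\tilde O(L_0\sqrt d/n\varepsilon)$ for all $j$.

The function minimized in step 4 is $G(w)+\langle\xi_j,w\rangle$ plus a constant. Hence
$$\min_{K_{j+1}}G\le\min_{K_j}G+2R\|\xi_j\|+\tilde O(\kappa R^2/n\varepsilon).$$
The final step loses at most $2R\|\xi_J\|+\gamma_J^2$, and $\gamma_J^2\le\kappa R^2/n^2$. Summing over $j$ completes the proof. ∎

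### B.3 The Nested Exponential Mechanism

We compare the mechanism with perturbed versions of itself. Let $\psi(w,y)$ be continuous, with at most linear growth in $y$. Define $V_j^\psi$ as in Algorithm 3, with $nG(w)$ replaced by $nG(w)-\psi(w,y)$. The Gaussian terms make all the integrals finite.

Let $Q^\psi$ be the resulting law of $y$, and let $\hat w^\psi(y)$ be a measurable minimizer in the definition of $V_J^\psi$. We omit the superscript when $\psi=0$.

Maxima and log-integrals of exponentials are monotone and convex, and commute with adding constants. This gives two properties.

* **(P1)** The map $\psi\mapsto-V_j^\psi$ is nondecreasing and convex.
* **(P2)** Adding a function of $y_{\le j}$ to $\psi$ subtracts that function from $V_j^\psi$.

**Lemma 4.** *For all $\psi,\psi'$ and $1\le j\le J$,*
$$\mathbb E_{Q^\psi}\Big[e^{\beta_j(\psi'-\psi)(\hat w^\psi,y)}\,\Big|\,y_{<j}\Big]\le e^{\beta_j(V_{j-1}^\psi-V_{j-1}^{\psi'})}.$$

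*Proof.* Let $X_k=V_k^\psi-V_k^{\psi'}$. Using $\hat w^\psi$ as a candidate in the definition of $V_J^{\psi'}$ gives $X_J\ge(\psi'-\psi)(\hat w^\psi,y)$. The recursion gives
$$\mathbb E_{Q^\psi}\big[e^{\beta_kX_k}\mid y_{<k}\big]=e^{\beta_kX_{k-1}}.\tag{1}$$
For $k\ge j$ we have $\beta_j\le\beta_k$, so Jensen's inequality yields $\mathbb E_{Q^\psi}[e^{\beta_jX_k}\mid y_{<k}]\le e^{\beta_jX_{k-1}}$. Apply this for $k=J,\dots,j$. ∎

The next lemma is the main step. It holds for every continuous objective $G$.

**Lemma 5.** *Let $\|\cdot\|_\bullet$ be a seminorm with $\mathbb E\|Z\|_\bullet\le\tau$, and let $\psi_j(w,y)=\|y_j-w\|_\bullet/(\tau s_j\beta_j)$. Then*
$$\mathbb E_Q\,e^{\beta_j(V_j-V_j^{\psi_j})}\le C_0\qquad\text{and}\qquad\mathbb E_Q\,e^{\|y_j-\hat w\|_\bullet/(\tau s_j)}\le C_0 .$$

*Proof.* Condition on $y_{<j}$, and let $M=\beta_j(V_{j-1}-V_{j-1}^{\psi_j})$. By (1), the first conditional expectation equals $e^M$. By Lemma 4 for the pair $(0,\psi_j)$, the second is at most $e^M$. It remains to show that $e^M\le C_0$.

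For $u\in\mathbb R^d$, let $\psi^u(w,y)=\langle u,y_j-w\rangle/(s_j\beta_j)$. Completing the square gives
$$\psi^u+\beta_j^{-1}\log\nu_j(y_j-w)=\beta_j^{-1}\log\nu_j(y_j-s_ju-w)+\frac{\|u\|^2}{2\beta_j}.$$
So this perturbation only translates $y_j$ and adds a constant. Since Lebesgue measure is translation invariant,
$$V_{j-1}^{\psi^u}=V_{j-1}-\frac{\|u\|^2}{2\beta_j}.$$

Let $z=(y_j-\hat w^{\psi_j})/s_j$. Lemma 4 for the pair $(\psi_j,\psi^u)$ now gives
$$\mathbb E_{Q^{\psi_j}}\big[e^{\langle u,z\rangle-\|z\|_\bullet/\tau}\mid y_{<j}\big]\le e^{-M+\|u\|^2/2}.$$
Let $\mu$ be the conditional law of $z$ under $Q^{\psi_j}$, weighted by $e^{M-\|z\|_\bullet/\tau}$. Then $\int e^{\langle u,z\rangle}d\mu\le e^{\|u\|^2/2}$ for every $u$.

Taking $u=0$ shows that $\mu$ has mass at most one. Place any missing mass at the origin. By Chernoff's bound, the resulting distribution satisfies the hypothesis of Fact 2. Therefore
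$$e^M=\int e^{\|z\|_\bullet/\tau}d\mu\le C_0.\qquad∎$$

**Proof of Lemma 3.**

*Privacy.* Let $S'$ be obtained from $S$ by replacing $x$ with $x'$, and put $\Gamma=f(\cdot;x')-f(\cdot;x)$. Take $\|\cdot\|_\bullet=\|\cdot\|_x+\|\cdot\|_{x'}$ and $\tau=2\omega$. Then $|\Gamma(w)-\Gamma(w')|\le\|w-w'\|_\bullet$ on $\mathbb R^d$.

The mechanism on $S'$ corresponds to the perturbation $-\Gamma(w)$. Define
$$\Delta_j=V_j^{-\Gamma}-V_j,\qquad A_j=\Delta_j-\Gamma(\hat w).$$
Since $\beta_{j+1}=2\beta_j$, the privacy loss of the whole sequence $y$ is
$$\log\frac{dQ}{dQ^{-\Gamma}}=\sum_{j=1}^J\beta_j(A_j-A_{j-1})=\beta_JA_J-\sum_{j=1}^{J-1}\beta_jA_j-\beta_1A_0 .$$
By (P1) and (P2), $\Delta_0$ lies between the minimum and the maximum of $\Gamma$ on $K$. Thus $\beta_1|A_0|\le4L_0R\beta_1=\varepsilon/2$. The remaining terms total at most $\sum_j(Y_j+Y_j')$, where
$$Y_j=\beta_j|\Delta_j-\Gamma(y_j)|,\qquad Y_j'=\beta_j|\Gamma(y_j)-\Gamma(\hat w)|.$$

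Let $\lambda=\sigma/\tau\ge1$ and $\chi(w,y)=\Gamma(y_j)-\Gamma(w)$. Since $s_j\beta_j=1/\sigma$, we have $\lambda|\chi|\le\psi_j$. The second bound of Lemma 5 therefore gives $\mathbb E_Qe^{\lambda Y_j'}\le C_0$.

For $Y_j$, consider $H(t)=V_j-V_j^{t\chi}$. By (P2), $Y_j=\beta_j|H(1)|$. By (P1), $H$ is convex and $H(\pm\lambda)\le V_j-V_j^{\psi_j}$. As $H(0)=0$, convexity gives $H(\pm1)\le H(\pm\lambda)/\lambda$ and $H(1)\ge-H(-1)$. Hence
$$\lambda|H(1)|\le V_j-V_j^{\psi_j},$$
and the first bound of Lemma 5 gives $\mathbb E_Qe^{\lambda Y_j}\le C_0$.

By Markov's inequality and a union bound, with probability $1-\delta$ all $2J$ variables are at most $\lambda^{-1}\log(2JC_0/\delta)=\varepsilon/4J$. So the privacy loss exceeds $\varepsilon$ with probability at most $\delta$. This holds for every ordered pair of neighbors. Thus $y$ is $(\varepsilon,\delta)$-DP, and so is the output.

*Accuracy.* Use a minimizer of $G$ over $K$ as a candidate in the definition of $V_J$. Each $\nu_j$ integrates to one, so the recursion gives $V_0\le n\min_KG$. Also $V_J-V_0=-\sum_j\beta_j^{-1}\log p_j$. Therefore
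$$n\big(G(\hat w)-\min_KG\big)\le\sum_{j=1}^J\beta_j^{-1}\log\frac{\max_{w\in K}\nu_j(y_j-w)}{p_j(y_j\mid y_{<j})}.$$
By Fact 3, the $j$th ratio has expectation at most $e^{R\sqrt d/s_j}$. By Markov's inequality, with probability $1-\zeta/2$ the right side is at most
$$J\sigma R\sqrt d+2\beta_1^{-1}\log(2J/\zeta)=\tilde O(\omega R\sqrt d/\varepsilon).$$

Finally, $s_J\le8R/n$. Lemma 5 with the Euclidean norm and $\tau=\sqrt d$ shows that, with probability $1-\zeta/2$,
$$\|\Pi_K(y_J)-\hat w\|\le\|y_J-\hat w\|\le s_J\sqrt d\,\log(2C_0/\zeta).$$
Since $G$ is $2L_0$-Lipschitz, this adds only $\tilde O(L_0R\sqrt d/n)$ to the error. ∎

### B.4 Proofs of Theorems 1 and 2

Run Algorithm 1, giving each call the parameters $(\varepsilon/T,\delta/T,\zeta/T)$. Privacy follows by composition.

For Theorem 1, take $\rho=D$ and use Algorithm 2. Since $\rho_t\le D$, Lemma 2 bounds the error in round $t$ by $a\rho_t/2$, for some $a=\tilde O((L_0\sqrt d+\kappa D)/n\varepsilon)$ with $a\ge L_0/n$. Lemma 1 gives the result.

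For Theorem 2, take $\rho=nF_0/L_0$ and use Algorithm 3. Choose $a=\tilde O(\omega\sqrt d/n\varepsilon)$, with $a\ge L_0/n$, large enough that the bound in Lemma 3 is at most $a\rho_t/2$. Then $\rho\ge F_0/a$. If $aT>L_0$, return the origin, which already meets the claimed rate. Otherwise each $r_t$ is $L_0$-Lipschitz, and Lemmas 3 and 1 apply. ∎

## C Missing Results for Population Stationary Points

**Lemma 6.** *Fix $K=\mathbb B(v,R)$ and let $S\sim\mathcal D^n$. With probability $1-\zeta$,*
$$\sup_{w\in K}\big|F(w;S)-F(v;S)-F(w;\mathcal D)+F(v;\mathcal D)\big|=\tilde O(\omega R/\sqrt n).$$

*Proof.* The functions $f(w;\cdot)-f(v;\cdot)$ are bounded by $L_0R$. Their empirical $L_2$ distances are at most $\|w-w'\|_S:=\max_i\|w-w'\|_{x_i}$. Each $\|\cdot\|_{x_i}$ is $L_0$-Lipschitz, so Gaussian concentration gives $\mathbb E\|Z\|_S\le\omega+L_0\sqrt{2\log n}$.

By Fact 1, the metric entropy at scale $\gamma$ is at most $C\omega^2R^2\log(2n)/\gamma^2$. Symmetrization and Dudley's bound show that the expected supremum is at most
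$$\frac{CL_0R}{\sqrt n}+\frac C{\sqrt n}\int_{L_0R/\sqrt n}^{L_0R}\frac{\omega R\sqrt{\log2n}}\gamma\,d\gamma=\tilde O\Big(\frac{\omega R}{\sqrt n}\Big).$$
One sample changes the supremum by at most $2L_0R/n$, so McDiarmid's inequality completes the proof. ∎

**Proof of Theorem 4.** Run Algorithm 1 for $F(\cdot;\mathcal D)$ with $\rho=nF_0/L_0$. We may assume $n\ge T$, since otherwise the origin meets the claimed rate. In each round, apply Algorithm 3 with parameters $(\varepsilon,\delta)$ to a fresh batch of $\lfloor n/T\rfloor$ samples. Each record is used once, so the algorithm is $(\varepsilon,\delta)$-DP.

The ball in round $t$ is independent of that round's batch. By Lemmas 3 and 6, with probability $1-\zeta$ every $w_t$ solves its population subproblem to error $a\rho_t/2$, where
$$a=\tilde O\Big(\frac\omega{\sqrt n}+\frac{\omega\sqrt d}{n\varepsilon}\Big).$$
As before, we return the origin if $aT>L_0$. Otherwise Lemma 1 applies. ∎

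## D Missing Results for Neural Networks

**Proof of Corollary 1.** Differentiate along a segment $W+tU$ inside the ball. Let $m_l=\sum_{i\le l}\|U_i\|_{\rm op}$, $m=m_h$ and $u_l=W_lz_{l-1}$. Every weight matrix on the segment has spectral norm at most $B$, so $\|z_l\|\le B^l$.

Since $\dot u_l=U_lz_{l-1}+W_l\dot z_{l-1}$, induction gives $\|\dot z_l\|\le\|\dot u_l\|\le B^lm_l$. Next,
$$\ddot z_l=\vartheta''(u_l)\odot\dot u_l\odot\dot u_l+\vartheta'(u_l)\odot(2U_l\dot z_{l-1}+W_l\ddot z_{l-1}).$$
So $\|\ddot z_l\|\le3B^{2l}m^2+B\|\ddot z_{l-1}\|$, and by induction $\|\ddot z_l\|\le3lB^{2l}m^2$. It follows that
$$|\dot f|\le B^hm,\qquad|\ddot f|\le(3h+1)B^{2h}m^2 .$$

As $m\le\sqrt h\,\|U\|_F$, we may take $L_0=\sqrt hB^h$ and $L_1=h(3h+1)B^{2h}$. Definition 1 holds with
$$\|U\|_\star=\sqrt{3h+1}\,B^h\sum_l\|U_l\|_{\rm op}.$$
A standard Gaussian matrix with both dimensions at most $q$ has expected spectral norm at most $2\sqrt q$. Hence $\kappa\le4h^2(3h+1)B^{2h}q$, and Theorem 1 gives the first claim. Under the conditions of the second claim, $q=O(\sqrt d)$. ∎

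## E Missing Results for Generalized Linear Models

**Proof of the upper bounds in Theorem 5.** Let $F$ be the empirical or the population risk, and let $\mathbb E_x$ denote the corresponding average over records. Let $\Phi\in\mathbb R^{k\times d}$ have independent $\mathcal N(0,1/k)$ entries, where
$$k=\big\lceil C\big(\min\{\mathsf{rank},n\varepsilon\}+\log(n/\zeta)\big)\big\rceil .$$

Replace each feature $x$ by $\Phi x$ if $\|\Phi x\|\le2$, and by $0$ otherwise. This transformation acts on each record separately, so it preserves privacy. It produces a $k$-dimensional GLM with gradient width $2L_0$. Call its risk $\hat F$, and let $F_\Phi(v)=F(\Phi^\top v)$.

For $\|x\|\le1$ we have $\mathbb P(\|\Phi x\|>2)\le e^{-k/2}$ and $\mathbb E\|\Phi x\|^4\le3$. By the Cauchy–Schwarz and Markov inequalities, with probability $1-\zeta/3$,
$$\mathbb E_x\big[\|\Phi x\|^2\,\mathbf 1\{\|\Phi x\|>2\}\big]\le1/n .$$
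On this event, $F_\Phi$ is $5L_1$-smooth and $F_\Phi-\hat F$ is $(L_0/n)$-Lipschitz. The initial suboptimality of $F_\Phi$ is at most $F_0$.

Run the algorithm of Theorem 2 or Theorem 4 on the transformed records, with constants $2L_0$ and $5L_1$. In round $t$, replacing $\hat F$ by $F_\Phi$ increases the subproblem error by at most $2\rho_tL_0/n$. We absorb this into $a$ and apply Lemma 1 to $F_\Phi$. If $\bar v$ is the output and $\bar w=\Phi^\top\bar v$, then with probability $1-\zeta/3$,
$$\|\Phi\nabla F(\bar w)\|=\|\nabla F_\Phi(\bar v)\|=\tilde O\big(L_0\sqrt k/n\varepsilon\big)=\tilde O(\alpha_{\rm priv}),$$
with an additional $\tilde O(L_0/\sqrt n)$ in the population case.

It remains to remove $\Phi$. Since $\bar w$ depends on $\Phi$, we need a uniform bound. The matrix deviation inequality [Ver18, Section 9.1] states that for any fixed bounded set $\mathcal G$, with probability $1-\zeta/3$,
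$$\sup_{g\in\mathcal G}\big|\|\Phi g\|-\|g\|\big|\le\frac C{\sqrt k}\Big(\mathbb E\sup_{g\in\mathcal G}|\langle Z,g\rangle|+\sqrt{\log(6/\zeta)}\,\sup_{g\in\mathcal G}\|g\|\Big).$$

If $\mathsf{rank}\le n\varepsilon$, take $\mathcal G$ to be the unit sphere of the span of the features. This span contains every gradient of $F$, so our choice of $k$ gives $\|\nabla F(\bar w)\|\le2\|\Phi\nabla F(\bar w)\|$.

Otherwise, take $\mathcal G=\{\nabla F(w):w\in\mathbb R^d\}$. Then
$$\mathbb E\sup_{g\in\mathcal G}|\langle Z,g\rangle|\le L_0\,\mathbb E\,\mathbb E_x|\langle Z,x\rangle|\le L_0,$$
so $\|\nabla F(\bar w)\|\le\|\Phi\nabla F(\bar w)\|+\tilde O(L_0/\sqrt{n\varepsilon})$. Both cases give the claimed rates. ∎
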